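# On the Error Exponent of the Knowledge Gradient Algorithm with an Initial Sampling Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) algorithm is a standard method for best arm identification. Li and Gao bounded its probability of error when each of the $k$ arms first receives a fraction $\alpha$ of the budget. The exponents of their upper and lower bounds differ by a factor of at least $2k$. We determine the best possible guarantee for normal rewards with a common variance $\sigma^2$. If $\Delta$ is the gap between the two largest means and $\beta=1-(k-2)\alpha$, the worst-case error exponent is exactly

$$\frac{\Delta^2}{\sigma^2}\min\Big\{\frac{\beta}{8},\ \frac{\alpha\beta}{2(\alpha+\beta)}\Big\}.$$

For $\alpha\ge 1/(k+1)$, this is the exact exponent on every instance. The upper bound on the error holds at finite budgets, with explicit constants. It follows that KG is never worse than equal allocation if and only if $\alpha\ge 2/\big(3(k-1)+\sqrt{k^2-2k+9}\big)$, which requires more than half of the budget to be non-adaptive. We also find the best $\alpha$. With it, KG is minimax optimal among all algorithms for three arms and as $k\to\infty$, and it attains at least $5/6$ of the optimal exponent for every $k$.

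## 1 Introduction

In fixed-budget best arm identification (BAI), an agent distributes $n$ noisy observations among $k$ arms and then names the arm it believes to have the largest mean [1]. An algorithm is usually judged by its probability of error (PE) or its simple regret (SR). The rate at which these decay exponentially in $n$ is called the error exponent.

The KG algorithm [3, 5] always takes the observation that would be Bayes optimal if it were the last one. It is consistent [3], and its limiting sample allocation [12] and rate of posterior convergence [16] are known. Wang and Powell [14] gave a Bayesian finite-time guarantee under a submodularity assumption. None of these results determines the error exponent, because errors occur on atypical sample paths, where the allocation can be far from its limit [15].

Li and Gao [10] studied the PE and SR of KG directly. Their first bounds apply after a random time that cannot be computed. To remove this time, they follow Wu and Zhou [15] and add an initial stage in which every arm is pulled about $\alpha n$ times. Theorem 3.4 of [10] then gives explicit bounds. When the variances are equal and all inferior arms lie $\Delta$ below the best, it places the exponent between

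$$\frac{\alpha\Delta^2}{8\sigma^2}\qquad\text{and}\qquad\frac{\Delta^2}{4\sigma^2}.$$

Neither bound uses the KG rule. The guaranteed exponent is at most half of $\Delta^2/(4k\sigma^2)$, the exponent of equal allocation. The theorem therefore leaves open whether the KG rounds help at all, and how $\alpha$ should be chosen.

Sharper results have since been obtained for other algorithms. Wang, Tzeng and Proutiere [13] analyze elimination algorithms by large deviations. Imbens, Qin and Wager [6] show that certain elimination designs beat equal allocation on every instance. Limits that apply to all algorithms are given in [2, 4, 9]. A recent preprint [17] determines, for every $k$, the best exponent that can be guaranteed relative to the two-arm exponent $\Delta^2/(8\sigma^2)$, using a procedure built for that purpose. Li, Fan and Hong [11] study a greedy stage that follows equal allocation, in the different regime $k\to\infty$. We know of no sharp exponent for KG with an initial stage and $k\ge3$.

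In this paper, we find that exponent in the worst case for every $k$ and $\alpha$, and on every instance when $\alpha\ge1/(k+1)$. Two ways of making an error determine it.

1. The two best arms appear tied, share all the KG rounds, and finish in the wrong order.
2. Two inferior arms appear tied and share all the KG rounds, while the best arm sits just below them.

The second mechanism was used by Komiyama [8] against the Bayes optimal algorithm, and a related freezing argument appears in [15]. Our main task is to prove that no other sample path is more likely on the exponential scale. KG never discards an arm, so the proof must cover arbitrarily many changes of leader.

### Organization of the Paper

Section 2 fixes the model and notation. Section 3 states the results, which are proved in the appendix. Section 4 evaluates the formulas, and Section 5 discusses what remains open.

## 2 Preliminaries

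### 2.1 Problem Setup

There are $k\ge3$ arms. The $r$-th pull of arm $i$ returns $X_{i,r}\sim\mathcal N(\mu_i,\sigma^2)$. All rewards are independent, and $\sigma$ is known. Write $\bar X_i(s)$ for the average of the first $s$ rewards of arm $i$. We discard the null event on which averages of two different arms coincide.

The best arm $b$ is unique. Let $\Delta\le\Delta'$ be the two smallest of the $k-1$ numbers $\mu_b-\mu_i$, $i\ne b$. Thus $\Delta'=\Delta$ means that second place is tied.

The budget is $n$ pulls. The initial stage pulls each arm $n_0$ times, where $4\le n_0\le n/k$. Set

$$H=n-(k-2)n_0,\qquad \psi=\min\Big\{\frac H4,\ \frac{n_0H}{n_0+H}\Big\}.$$

Here $H$ is the largest number of pulls that two arms can receive together. Note that $H\ge 2n_0$ and $2\le\psi<n_0$.

### 2.2 Knowledge Gradient

The remaining $n-kn_0$ rounds use the KG rule with the non-informative prior. If arm $i$ currently has $N_i$ pulls and sample mean $\theta_i$, let

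$$g_i=\Big|\theta_i-\max_{j\ne i}\theta_j\Big|,\qquad \zeta_i=\frac{\sigma}{\sqrt{N_i(N_i+1)}},\qquad v_i^{\rm KG}=\zeta_i f(-g_i/\zeta_i),$$

where $f(t)=t\Phi(t)+\phi(t)$. The rule pulls an arm that maximizes $v_i^{\rm KG}$, with ties broken arbitrarily. The *leader* is the arm with the largest sample mean. The algorithm outputs the final leader $J$. We write $M_i$ for the final number of pulls of arm $i$.

### 2.3 Performance Measures

The PE is $e_n=\mathbb P(J\ne b)$ and the SR is $r_n=\mathbb E[\mu_b-\mu_J]$. The error exponent is $\liminf_n -n^{-1}\log e_n$. Since

$$\Delta\, e_n\le r_n\le \max_i(\mu_b-\mu_i)\,e_n,$$

every bound on the PE gives a bound on the SR with the same exponent. The terms *worst-case* and *minimax* refer to the infimum, over instances, of the exponent divided by $\Delta^2/\sigma^2$.

## 3 Theoretical Results

In the lemmas below, in Section 3.1 and in the appendix, we rescale so that $\sigma=1$, and we write $h=n_0$ and $h'=n_0-1$. The first lemma contains everything we use about the KG rule.

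**Lemma 3.1.** *If KG pulls arm $i$, then just before the pull every arm $j$ satisfies the following.*

*(i) If $g_j\le g_i$, then $N_j\ge N_i$. This applies in particular to the arm $j\ne i$ with the largest sample mean.*

*(ii) $N_j(g_j+1/h)\ge h(g_i+1/h)$.*

*(iii) If $N_j\le N_i$, then $(N_j+1)g_j\ge(N_i+1)g_i$.*

Next, we need a measure of how unlikely a sample path is. A *checkpoint* is a pair $(i,s)$ with $h\le s\le n$. Its *value* is $\bar X_i(s)$, and it is *observed* if $s\le M_i$. Identify it with the vector in $\mathbb R^{k\times n}$ that equals one at the coordinates $(i,1),\dots,(i,s)$ and zero elsewhere.

For a set $P$ of checkpoints and $\nu\in\mathbb R^k$, let $Q_\nu(P)$ be the squared length of the orthogonal projection of $(X_{i,r}-\nu_i)_{i,r}$ onto the span of $P$. For a number $x$, write $Q_x$ for $Q_{(x,\dots,x)}$.

**Lemma 3.2.** *The quantity $Q_\nu(P)$ is nondecreasing in $P$ and is a sum of contributions from the arms. For fixed $P$, $Q_\mu(P)$ is chi-square with $|P|$ degrees of freedom. Moreover, for checkpoints $(i,s)$ and $(i,t)$ with $s<t$ and values $u$ and $z$:*

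*(i) The checkpoint $(i,s)$ alone contributes $s(u-\nu_i)^2$. If it is the last checkpoint of arm $i$ in $P$, adding $(i,t)$ increases $Q_\nu$ by*

$$\frac{[t(z-\nu_i)-s(u-\nu_i)]^2}{t-s}.$$

*(ii) The two checkpoints alone contribute*

$$t(z-\nu_i)^2+\frac{(z-u)^2}{1/s-1/t}.$$

*(iii) If $(i,t)$ is the last checkpoint of arm $i$ in $P$, that arm contributes $t(z-\nu_i)^2$ plus a nonnegative term that does not depend on $\nu$.*

### 3.1 Analysis of the Sample Allocation

Relabel and translate so that $b=1$, $\mu_1=\Delta$ and $\max_{j\ne1}\mu_j=0$. Let $m=M_1$ and $y=\bar X_1(m)$. The next two propositions hold on every sample path. The first shows that an error is unlikely when the best arm has been pulled often, even if the selected arm has not.

**Proposition 3.1.** *If $J\ne1$, there is a nonempty set $P$ of at most four checkpoints with $Q_\mu(P)\ge(m-1)\Delta^2/2$.*

The second is the main step. When KG pulls an arm with a low sample mean, Lemma 3.1(ii) forces the arms above it to be well separated. This limits how cheaply the best arm can finish high and still lose.

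**Proposition 3.2.** *Let $x\in\mathbb R$. Suppose that $J\ne1$, $m\le 2h-1$ and $y>x$. Suppose also that KG at some point pulls an arm $i\ne1$ whose current sample mean is at most $x$. Then there is a set $P$ of at most five observed checkpoints, containing $(1,m)$, such that*

$$Q_x(P)\ge\frac{m^2(y-x)^2}{m-h'}-1 .$$

*For every arm other than $1$ that appears in $P$, its last checkpoint in $P$ has value at least $x$.*

### 3.2 Analysis of PE and SR

These propositions give a finite-time upper bound whose constants do not depend on the instance or on $k$.

**Theorem 3.1.** *For every instance and all $4\le n_0\le n/k$,*

$$e_n\le\exp\left\{-\frac12\left(\frac{\Delta}{\sigma}\sqrt{\psi-2}-10\sqrt{\log n}\right)_+^2\right\}.$$

The two mechanisms described in the introduction show that $\psi$ cannot be improved.

**Theorem 3.2.** *Fix an instance and $\alpha>0$. There is a constant $C$ such that, whenever $n\ge\alpha^{-2}$ and $n_0\ge\alpha n$,*

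$$e_n\ge\exp\left\{-\frac1{2\sigma^2}\min\left[\frac{H\Delta^2}{4},\ \frac{n_0H}{n_0+H}\Big(\frac{\Delta+\Delta'}2\Big)^2+\frac{H(\Delta'-\Delta)^2}{4}\right]-C\sqrt n\right\}.$$

For $0<\alpha\le1/k$, put $\beta=1-(k-2)\alpha$ and

$$\gamma_k(\alpha)=\min\Big\{\frac\beta8,\ \frac{\alpha\beta}{2(\alpha+\beta)}\Big\}.$$

The first term is the minimum exactly when $\beta\le3\alpha$, that is, when $\alpha\ge1/(k+1)$. The two theorems therefore give the following.

**Corollary 3.1.** *Let $n_0/n\to\alpha\in(0,1/k]$. On every instance, the error exponent of KG is at least $\gamma_k(\alpha)\Delta^2/\sigma^2$. If $\Delta'=\Delta$, or if $\alpha\ge1/(k+1)$, then*

$$\lim_{n\to\infty}-\frac1n\log e_n=\lim_{n\to\infty}-\frac1n\log r_n=\gamma_k(\alpha)\frac{\Delta^2}{\sigma^2}.$$

**Remark 3.1.** The ratio of $\gamma_k(\alpha)$ to $\alpha/8$ is $\min\{\beta/\alpha,\,4\beta/(\alpha+\beta)\}$, which lies in $[2,4)$. When the inferior means are all equal, the exponent guaranteed by Theorem 3.4 of [10] can be multiplied by exactly this factor and by no more.

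**Remark 3.2.** On the same instances, all the $g_i$ converge to $\Delta$ almost surely, uniformly over the KG rounds. Lemma 3.1(iii), applied at the last pull of the most sampled arm, then gives $M_i/n\to1/k$ for every $i$. The limiting allocation is thus equal allocation for every $\alpha$. The exponent, however, can be arbitrarily smaller than that of equal allocation or, for large $k$, nearly twice as large.

### 3.3 Choice of the Initial Stage

Equal allocation is the case $\alpha=1/k$, with exponent $\Delta^2/(4k\sigma^2)$. Define

$$\alpha_k^{\rm dom}=\frac{2}{3(k-1)+\sqrt{k^2-2k+9}},\qquad \alpha_k^{\rm opt}=\frac1{k-2+\max\{3,\sqrt{k-2}\}}.$$

**Theorem 3.3.** *Let $n_0/n\to\alpha\in(0,1/k]$.*

*(i) The exponent of KG is at least that of equal allocation on every instance if and only if $\alpha\ge\alpha_k^{\rm dom}$. For $\alpha_k^{\rm dom}<\alpha<1/k$, it is strictly larger on every instance. For $\alpha<\alpha_k^{\rm dom}$, it is strictly smaller whenever $\Delta'/\Delta$ is close enough to one. Moreover, $k\alpha_k^{\rm dom}>1/2$.*

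*(ii) The unique maximizer of $\gamma_k$ is $\alpha_k^{\rm opt}$, and the maximum is*

$$\gamma_k^*=\begin{cases}\dfrac{3}{8(k+1)},&3\le k\le11,\\[2mm] \dfrac1{2(1+\sqrt{k-2})^2},&k\ge11.\end{cases}$$

To compare KG with other algorithms, we use two benchmarks, which we do not claim as new. The first is a standard two-point bound. The second evaluates the bound of [2, 9] on widely separated means, as in [4]. The minimax value that it bounds is determined in [17]. Short proofs of both are included for completeness.

Let $W_2=4$ and $W_j=W_{j-1}^2/(W_{j-1}-1)$ for $j\ge3$.

**Proposition 3.3.** *(i) Let $\mu'$ be obtained from $\mu$ by exchanging the means of the best arm and a second-best arm. Every algorithm that pulls each arm at least $n_0$ times satisfies*

$$e_n(\mu)+e_n(\mu')\ge\exp\Big\{-\frac{H\Delta^2}{8\sigma^2}-\frac{\Delta\sqrt H}{2\sigma}\Big\}.$$

*(ii) If any algorithm has exponent at least $R\Delta^2/\sigma^2$ on every instance, then $R\le1/(2W_k)$.*

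**Corollary 3.2.** *(i) If $\alpha\ge1/(k+1)$, then on every instance KG has the largest exponent among all algorithms that use the same initial stage and whose PE does not depend on the labels of the arms.*

*(ii) With $\alpha=\alpha_k^{\rm opt}$, the ratio of the worst-case exponent of KG to the minimax exponent over all algorithms is at least $5/6$ for every $k$. It equals $1$ for $k=3$ and tends to $1$ as $k\to\infty$.*

KG is designed to be optimal when one round remains. Part (i) shows that, on the exponential scale, it is optimal when as many as $n_0$ rounds remain after the initial stage.

## 4 Numerical Illustration

The table evaluates the formulas above. No simulation is involved.

| $k$ | 3 | 4 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Initial share needed to match equal allocation, $k\alpha_k^{\rm dom}$ | 0.634 | 0.610 | 0.592 | 0.549 | 0.525 | 1/2 |
| Best initial share, $k\alpha_k^{\rm opt}$ | 0.750 | 0.800 | 0.833 | 0.909 | 0.899 | 1 |
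| Gain over equal allocation, $4k\gamma_k^*$ | 1.125 | 1.200 | 1.250 | 1.364 | 1.455 | 2 |
| Fraction of the bound for all algorithms, $2W_k\gamma_k^*$ | 1 | 0.985 | 0.968 | 0.908 | 0.870 | 1 |

Four of the five test instances in [10] have a common variance and $\Delta'=\Delta$, so Corollary 3.1 gives their exponents for every $\alpha$. Their Instance 1 has $k=10$ and $\Delta=\sigma=1$, and equal allocation has exponent $1/40$ on it. At $\alpha=1/11$, Theorem 3.4 of [10] places the exponent of KG between $1/88$ and $1/4$. The exact value is $3/88$. At $\alpha=1/20$, the exact value is $3/130$, which is less than $1/40$. Giving half of the budget to KG is therefore worse than not adapting at all.

## 5 Conclusions and Discussion

We have determined the worst-case error exponent of KG for every initial sampling fraction. The initial stage decides whether KG improves on equal allocation. When it has the right length, the unmodified KG rule is minimax optimal or close to it.

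Three questions are not settled here. For $\alpha<1/(k+1)$ and $\Delta'>\Delta$, Theorems 3.1 and 3.2 do not match, and we have not found the exponent of each such instance. The upper bound assumes a common variance, whereas [10] allows unequal variances. Finally, the lower-order terms in both theorems have not been optimized.

## Appendix

We repeatedly use the elementary inequality

$$c(\Delta-z)^2+c'z_+^2\ \ge\ \frac{cc'}{c+c'}\Delta^2\qquad(c,c'>0,\ z\in\mathbb R).\tag{A.1}$$

### A.1 Proof of Lemma 3.1

(i) For a standard normal $Z$, we have $\zeta f(-g/\zeta)=\mathbb E(\zeta Z-g)_+$. This is strictly increasing in $\zeta$ and decreasing in $g$, which proves the first claim.

Now let $j\ne i$ have the largest sample mean among the arms other than $i$. If $i$ is the leader, then $g_j=g_i$. Otherwise $j$ is the leader, and $g_j\le\theta_j-\theta_i=g_i$.

(ii) The claim is trivial if $g_j\ge g_i$. Otherwise $N_j\ge N_i$ by (i), so $\rho=\zeta_i/\zeta_j$ lies in $[1,N_j/N_i]$.

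For $t\ge0$, the law of $Z-t$ given $Z>t$ has density proportional to $e^{-tu-u^2/2}$ on $u>0$. Its mean $f(-t)/\Phi(-t)$ decreases in $t$, so it is at most $\sqrt{2/\pi}<1$. Since $f'=\Phi$, the function $e^tf(-t)$ is decreasing on $[0,\infty)$.

Hence $v_i^{\rm KG}\ge v_j^{\rm KG}$ implies $g_i/\zeta_i\le g_j/\zeta_j+\log\rho$. Multiply by $\zeta_i$, and use $\zeta_i\le1/h$ and $\log\rho\le\rho-1$. This gives

$$g_i+1/h\le\rho\,(g_j+1/h)\le (N_j/h)(g_j+1/h).$$

(iii) Here $\zeta_j\ge\zeta_i$, so $v_i^{\rm KG}\ge v_j^{\rm KG}$ forces $g_i/\zeta_i\le g_j/\zeta_j$. Also $\zeta_j/\zeta_i\ge(N_i+1)/(N_j+1)$, because $N_i/N_j\ge(N_i+1)/(N_j+1)$. ∎

### A.2 Proof of Lemma 3.2

The checkpoint vectors are linearly independent, and those of different arms are orthogonal. This gives the opening claims.

For (i), the difference of the vectors $(i,t)$ and $(i,s)$ has squared length $t-s$ and is orthogonal to all checkpoints of arm $i$ up to $s$. Part (ii) follows from (i) by expanding the squares. For (iii), split the span of the checkpoints of arm $i$ into the line through $(i,t)$ and its orthogonal complement. Vectors in the complement have coordinate sum zero, so the projection onto it does not depend on $\nu_i$. ∎

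### A.3 Proof of Proposition 3.1

Let $z>y$ be the final sample mean of $J$. Since $\mu_j\le0$ for $j\ne1$, a single checkpoint $(j,s)$ of value $u$ contributes at least $su_+^2$ to $Q_\mu$. If $M_J\ge m-1$, the checkpoints $(1,m)$ and $(J,M_J)$ suffice by (A.1).

Suppose $M_J<m-1$. Then $m>h$, so KG pulled arm 1. Consider the state just before its last pull. Arm 1 has count $m-1$ and sample mean $y^-$. Let $j$ be the other arm with the largest sample mean, with count $s$ and sample mean $u$. Lemma 3.1(i) gives $s\ge m-1$, so $j\ne J$.

Put $y_*=\min\{y,y^-\}$. Take $(j,s)$, and whichever of $(1,m-1)$ and $(1,m)$ has value $y_*$. Together they contribute at least

$$(m-1)\big[(\Delta-y_*)^2+u_+^2\big].$$

By (A.1), this suffices if $u\ge y_*$ or $y_*\le0$.

It remains to treat $y_*>\max\{u,0\}$. In this case arm 1 is the leader in the state considered. Let arm $J$ have count $s'<m-1$ and sample mean $u'<u$ in that state. Lemma 3.1(iii) gives $(s'+1)(y^--u')\ge m(y^--u)$. Since $s'+1\le m$ and $y_*\le y^-$, it follows that

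$$(s'+1)(y_*-u')\ge m(y_*-u).$$

We have $z>y_*>u'$, so $M_J>s'$. Add the checkpoints $(J,s')$ and $(J,M_J)$. As $z>0\ge\mu_J$, Lemma 3.2(iii) lets us replace $\mu_J$ by $0$ in a lower bound. By Lemma 3.2(i), their contribution is then at least

$$\frac{[(M_J-s')z+s'(z-u')]^2}{M_J-s'}\ \ge\ 4zs'(z-u')\ \ge\ 2y_*(s'+1)(y_*-u')\ \ge\ 2my_*(y_*-u).$$

By convexity, $u_+^2+2y_*(y_*-u)\ge y_*^2$. The four checkpoints therefore contribute at least $(m-1)[(\Delta-y_*)^2+y_*^2]\ge(m-1)\Delta^2/2$. ∎

### A.4 Proof of Proposition 3.2

Subtract $x$ from all rewards, so that $x=0$ and $y>0$. This does not affect KG. Put $\varepsilon=1/h$, so that $h\varepsilon^2\le1$.

We construct a set $P_0$ of at most four observed checkpoints that has the required property for the arms other than 1. Its last checkpoint of arm 1 is some $(1,m_1)$, with value $y_1$, and it satisfies

$$Q_0(P_0)\ge\frac{(m_1y_1)_+^2}{m_1-h'}-1.\tag{A.2}$$

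This is enough. If $m_1=m$, take $P=P_0$. Otherwise add $(1,m)$. Lemma 3.2(i) and the Cauchy–Schwarz inequality then give

$$Q_0(P)+1\ge\frac{(m_1y_1)_+^2}{m_1-h'}+\frac{(my-m_1y_1)^2}{m-m_1}\ge\frac{(my)^2}{m-h'}.$$

If some observed checkpoint of arm 1 has value at most $0$, it satisfies (A.2) by itself. We may therefore assume that the sample mean of arm 1 is positive from the end of the initial stage onward.

Consider the state in which KG pulls an arm $i\ne1$ with $\theta_i\le0$, and call it the *first state*. In it, let arm 1 have count $s$ and sample mean $u>0$. Arm $i$ is not the leader.

**Case 1: the leader in the first state is an arm $\ell\ne1$.** Let it have count $s'$ and sample mean $u'>u$. Then $g_i\ge u'$ and $g_1=u'-u$. Lemma 3.1(ii) gives $s(u'-u+\varepsilon)\ge h(u'+\varepsilon)$, that is,

$$0<su\le(s-h)(u'+\varepsilon).$$

Since $s\le2h$,

$$\frac{(su)^2}{s-h'}-su^2=\frac{h'(su)^2}{s(s-h')}\le h\Big(1-\frac hs\Big)(u'+\varepsilon)^2\le\frac h2(u'+\varepsilon)^2\le s'u'^2+1 .$$

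Thus $P_0=\{(1,s),(\ell,s')\}$ satisfies (A.2).

**Case 2: the leader in the first state is arm 1.** Since $J\ne1$, there is an earliest later state whose leader $\ell$ is not arm 1. Call it the *second state*. Denote the counts and sample means as follows.

| | First state | Second state |
|---|---|---|
| Arm 1 | $s,\ u$ | $m_1,\ y_1$ |
| Arm $\ell$ | $s',\ u'$ | $m',\ z$ |

Here $u'<u$ and $z>y_1>0$. Let $P_0$ consist of these four checkpoints, some of which may coincide. Define

$$r=\min\{s,s'\},\qquad\eta=1-\frac hr\ge0,\qquad V=\frac1r-\frac1{m_1+1}>0.$$

In the first state, $g_i\ge u$ and $g_1\le g_\ell=u-u'$. Apply Lemma 3.1(ii) to arms $1$ and $\ell$. This gives $r(u-u'+\varepsilon)\ge h(u+\varepsilon)$, so $u'\le\eta(u+\varepsilon)$. Hence

$$y_1<z\le(z-u')+\eta(u-y_1)+\eta z+\eta\varepsilon.\tag{A.3}$$

From the first state until the second, arm 1 is the leader. By Lemma 3.1(i), arm $\ell$ is pulled in this period only when $N_\ell\le N_1$. So either $m'=s'$ or $m'\le m_1+1$. In both cases $1/s'-1/m'\le V$, and clearly $1/s-1/m_1\le V$. By Lemma 3.2(ii),

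$$Q_0(P_0)\ge m_1y_1^2+B,\qquad B=\frac{(z-u')^2}{V}+\frac{(u-y_1)^2}{V}+hz^2 .$$

This also holds when two checkpoints coincide, since the corresponding numerator is then zero.

The Cauchy–Schwarz inequality applied to (A.3) gives

$$y_1^2\le\Big(V+\eta^2V+\frac{2\eta^2}h\Big)(B+h\varepsilon^2).$$

Since $m_1+1\le2h$, we have $\eta+hV=1-h/(m_1+1)\le1/2$. Thus $\eta(hV+2)\le hV+2\eta\le1$, and the first factor is at most

$$V+\frac\eta h=\frac1h-\frac1{m_1+1}\le\frac1{h'}-\frac1{m_1}.$$

Consequently

$$Q_0(P_0)+1\ge m_1y_1^2+\frac{h'm_1y_1^2}{m_1-h'}=\frac{(m_1y_1)^2}{m_1-h'},$$

which is (A.2). ∎

### A.5 Proof of Theorem 3.1

Use the normalization of Section 3.1. Put $\lambda=6\log n>1$ and $D=\Delta\sqrt{\psi-1}$, and note that $D\le\Delta\sqrt{h'}$. The theorem is trivial if $D\le4\sqrt\lambda$, because $4\sqrt6<10$. So assume $D>4\sqrt\lambda$.

**Stage 1.** We show that, if $J\ne1$, some nonempty set $P$ of checkpoints satisfies

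$$Q_\mu(P)-\lambda|P|\ge(D-\sqrt\lambda)^2-9\lambda.\tag{A.4}$$

Let $A$ be the set of arms other than 1 that KG pulls after the initial stage, and let $a=|A|$.

*Case 1: $m\ge2h$ or $a\le1$.* If $m\ge2h$, then $(m-1)/2\ge\psi-1$.

If $a=0$, then $m=H-h\ge H/2$. If $A=\{j\}$, every arm other than $j$ has at most $m$ pulls. Lemma 3.1(i) at the last pull of $j$ then gives $M_j\le m+1$, so $H=m+M_j\le2m+1$. Thus $a\le1$ implies $(m-1)/2\ge(H-3)/4\ge\psi-1$.

In each situation, Proposition 3.1 gives $Q_\mu(P)\ge D^2$ with $|P|\le4$, which implies (A.4).

In the remaining cases, $m\le2h-1$ and $a\ge2$. Define

$$x=\max\Big\{0,\ \min_{j\in A}\bar X_j(M_j-1)\Big\},\qquad K=\sum_{j\in A}(M_j-1).$$

Some arm of $A$ is pulled while its sample mean is at most $x$. If $x>0$, every checkpoint $(j,M_j-1)$ with $j\in A$ has value at least $x$. Counting the $H-2h$ KG rounds gives

$$m-h'+K=H-1+(a-2)h'.\tag{A.5}$$

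*Case 2: $x>4\Delta/9$.* Then $x^2>\Delta^2/6$, so $h'x^2>D^2/6>\lambda$.

Take $(1,m)$, the checkpoints $(j,M_j-1)$ for $j\in A\setminus\{J\}$, and one checkpoint of $J$. If $J\notin A$, this is $(J,h)$, whose value exceeds $y$. If $J\in A$, it is whichever of $(J,M_J-1)$ and $(J,M_J)$ has the larger value, and that value is at least $\max\{x,y\}$. In both situations $|P|\le a+2$ and

$$Q_\mu(P)\ge m(\Delta-y)^2+h'y_+^2+(K-h')x^2 .$$

By (A.1), (A.5) and $H-1-m\ge0$,

$$Q_\mu(P)\ge\Delta^2\Big[\frac{mh'}{m+h'}+\frac{H-1-m}6\Big]+(a-2)\lambda.$$

For $h\le m\le2h$, we have

$$\frac{mh'}{m+h'}\ge\frac{mh}{m+h}-\frac23\ge\frac h3+\frac m6-\frac23 .$$

The first step holds because the two fractions differ by $m^2/((m+h)(m+h'))$. The second follows from concavity in $m$, with equality at $h$ and $2h$.

Also $\psi\le\frac13h+\frac23\cdot\frac H4$. The bracket is therefore at least $\psi-1$. Hence $Q_\mu(P)-\lambda|P|\ge D^2-4\lambda$, which implies (A.4).

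*Case 3: $x\le4\Delta/9$.* Let $A'=A$ if $h'x^2\ge\lambda$, and $A'=\emptyset$ otherwise. Put $K'=\sum_{j\in A'}(M_j-1)$ and $p=\Delta-x$. We claim that some $P$ with $|P|\le|A'|+6$ satisfies

$$Q_\mu(P)\ge h'p^2+(m-h'+K')x^2-1.\tag{A.6}$$

If $y\le x$, take $(1,m)$ and the checkpoints $(j,M_j-1)$ for $j\in A'$. They contribute at least $mp^2+K'x^2$. This gives (A.6) because $p\ge x$.

If $d=y-x>0$, take the set from Proposition 3.2. Add $(J,M_J)$ and the checkpoints $(j,M_j-1)$ for $j\in A'$. The lower bound on $Q_x$ is preserved by monotonicity.

For each arm $j\ne1$ that appears in $P$, let its last checkpoint have count $s_j$ and value $z_j$. Then $z_j\ge x\ge0\ge\mu_j$. By Lemma 3.2(iii),

$$\begin{aligned}Q_\mu(P)-Q_x(P)&\ge m\big[(p-d)^2-d^2\big]+\sum_{j\ne1}s_j\big[x^2+2x(z_j-x)\big]\\&\ge mp^2-2mpd+K'x^2+mxd.\end{aligned}$$

The last term comes from arm $J$, for which $z_J-x\ge d$ and $2s_J\ge2h\ge m$. Add the bound on $Q_x(P)$ and minimize over $d$:

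$$\begin{aligned}Q_\mu(P)+1&\ge\frac{(md)^2}{m-h'}-2md\Big(p-\frac x2\Big)+mp^2+K'x^2\\&\ge mp^2-(m-h')\Big(p-\frac x2\Big)^2+K'x^2\\&=h'p^2+(m-h')\,x\Big(\Delta-\frac{5x}4\Big)+K'x^2.\end{aligned}$$

Since $x\le4\Delta/9$, we have $\Delta-5x/4\ge x$. This proves (A.6).

If $A'=A$, then (A.6), (A.5) and (A.1) give

$$Q_\mu(P)\ge\frac{h'(H-1)}{h'+H-1}\Delta^2+(a-2)\lambda-1\ge D^2+(a-2)\lambda-1.$$

The last step holds because the two partial derivatives of $(c,c')\mapsto cc'/(c+c')$ sum to at most one. As $|P|\le a+6$, (A.4) follows.

If $A'=\emptyset$, then $\sqrt{h'}\,p\ge D-\sqrt\lambda>0$. So $Q_\mu(P)\ge(D-\sqrt\lambda)^2-1$ with $|P|\le6$, and (A.4) follows again.

**Stage 2.** The right side of (A.4) equals $(D-4\sqrt\lambda)(D+2\sqrt\lambda)$, so it is at least $q=(D-4\sqrt\lambda)^2$.

There are at most $kn\le n^2/4$ checkpoints. For a fixed set of $j$ checkpoints, the Chernoff bound for the chi-square law gives

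$$\mathbb P\big(Q_\mu(P)\ge t\big)\le n^{j/2}e^{-(1-1/n)t/2}.$$

Since $n\ge12$, we have $(1-1/n)\lambda/2\ge\frac52\log n$. A union bound over all nonempty sets gives

$$e_n\le\sum_{j\ge1}\Big(\frac{n^2}4\Big)^jn^{j/2}\,n^{-5j/2}\,e^{-(1-1/n)q/2}\le e^{-(1-1/n)q/2}.$$

Finally, $(1-1/n)(\psi-1)\ge\psi-2$, so $\sqrt{(1-1/n)q}\ge\Delta\sqrt{\psi-2}-10\sqrt{\log n}$. ∎

### A.6 Proof of Theorem 3.2

Fix distinct arms $i,j$ with $j\ne b$, and a number $x$ between the smallest and largest means. Put $L=\sqrt{2kn}$. The assumptions give $n/h\le1/\alpha\le L$. Define new means by

$$\nu_j=x,\qquad\nu_i=x-\frac{6L}H,\qquad\nu_l=\min\{\mu_l,x\}-\frac{8L}h\quad(l\ne i,j).$$

Let $G$ be the event that $s|\bar X_l(s)-\nu_l|\le L$ for every arm $l$ and all $s\le n$. Kolmogorov's inequality gives $\mathbb P_\nu(G)\ge1/2$.

We show by induction that, on $G$, KG pulls only $i$ and $j$ and keeps their counts within one of each other. Suppose this holds so far, and let $N\le H/2$ be the smaller of the two counts. Then

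$$\theta_j\ge x-\frac Lh,\qquad\theta_i\ge x-\frac{4L}h,\qquad\theta_l\le x-\frac{7L}h\quad(l\ne i,j).$$

So $i$ and $j$ are the top two arms, and $hg_l\ge6L$ for every other arm $l$. Their common gap $g=g_i=g_j$ is at most $6L/H+2L/N$, so $Ng\le5L$.

If another arm were pulled, Lemma 3.1(ii) would give $5L+N/h\ge6L+1$, which is false. By Lemma 3.1(i), KG therefore pulls one of $i,j$ with count $N$. This completes the induction.

On $G$, both final counts are within $1/2$ of $H/2$. At the end, $\theta_j-\theta_i\ge6L/H-4L/(H-1)>0$. Hence $J=j\ne b$.

The log-likelihood ratio of the observed history under $\mu$ against $\nu$ is

$$\sum_lM_l\Big[(\mu_l-\nu_l)\big(\bar X_l(M_l)-\nu_l\big)-\tfrac12(\mu_l-\nu_l)^2\Big].$$

Since $L=O(\sqrt n)$ and $L/h=O(n^{-1/2})$, on $G$ this is at least $-\frac12F-O(\sqrt n)$, uniformly in $x$, where

$$F=\frac H2\big[(x-\mu_i)^2+(x-\mu_j)^2\big]+h\sum_{l\ne i,j}(\mu_l-x)_+^2 .$$

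Therefore $e_n\ge\frac12\exp\{-F/2-O(\sqrt n)\}$. Two choices finish the proof.

- Take $i=b$, a second-best arm $j$, and $x=(\mu_i+\mu_j)/2$. Then $F=H\Delta^2/4$.
- Take for $i,j$ the two best inferior arms. Let $\bar\mu=(\mu_i+\mu_j)/2$ and $x=(h\mu_b+H\bar\mu)/(h+H)$. Only $b$ contributes to the last sum, and

$$F=\frac{H(\Delta'-\Delta)^2}4+\frac{hH}{h+H}\Big(\frac{\Delta+\Delta'}2\Big)^2 .\qquad∎$$

### A.7 Proof of Theorem 3.3

(i) We have $\beta/8\ge1/(4k)$, with strict inequality for $\alpha<1/k$. The inequality $\alpha\beta/(2(\alpha+\beta))\ge1/(4k)$ is equivalent to

$$2k(k-2)\alpha^2-3(k-1)\alpha+1\le0.$$

This quadratic equals $-1/k$ at $\alpha=1/k$, and its smaller root is $\alpha_k^{\rm dom}$. The comparisons now follow from Corollary 3.1 and from the continuity in $\Delta'$ of the exponent in Theorem 3.2. The inequality $k\alpha_k^{\rm dom}>1/2$ is equivalent to $(k+3)^2>k^2-2k+9$, which holds.

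(ii) For $\alpha\ge1/(k+1)$, the function $\gamma_k=\beta/8$ is strictly decreasing. For $\alpha\le1/(k+1)$, we have $1/(2\gamma_k)=1/\alpha+1/\beta$.

Under the constraint $(k-2)\alpha+\beta=1$, the function $1/\alpha+1/\beta$ is strictly convex. Its minimum is $(1+\sqrt{k-2})^2$, attained at $\alpha=1/(k-2+\sqrt{k-2})$. This point is at most $1/(k+1)$ exactly when $k\ge11$. For smaller $k$, the maximum of $\gamma_k$ is therefore at $1/(k+1)$, where $\beta=3/(k+1)$. ∎

### A.8 Proof of Proposition 3.3

(i) Let $\nu$ replace both exchanged means by their midpoint. Let $N\le H$ be the total number of pulls of these two arms. The likelihood ratios of $\mu$ and $\mu'$ against $\nu$ are $\exp(\pm Y-N\Delta^2/8)$. Here $Y$ is the final value of a $\mathbb P_\nu$-martingale with $\mathbb E_\nu Y^2\le H\Delta^2/4$.

Every output is wrong under at least one of $\mu$ and $\mu'$. By Jensen's inequality,

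$$e_n(\mu)+e_n(\mu')\ge\mathbb E_\nu e^{-|Y|-H\Delta^2/8}\ge e^{-\Delta\sqrt H/2-H\Delta^2/8}.$$

(ii) Assume $R>0$. For $L>1$, let $\nu_1=0$ and $\nu_l=-L^{2l}$ for $l\ge2$. Then $\mathbb P_\nu(J=1)\to1$. Let $w$ be a subsequential limit of $(\mathbb E_\nu M_l/n)_l$.

Lemma 1 of [7] implies that, for any event $E$ determined by the run of the algorithm,

$$\tfrac12\sum_l\mathbb E_\nu[M_l](\nu_l-\mu_l)^2\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\mu(E)}-\log2 .$$

Taking $E=\{J=1\}$ gives $\sum_lw_l(\nu_l-\mu_l)^2\ge2R\Delta^2$ for every instance $\mu$ whose best arm is not 1.

Fix $j\ge2$ and $x\in(0,1)$. Choose $\mu_j=(1-x)L^{2j+1}$, $\mu_l=-xL^{2j+1}$ for $l<j$, and $\mu_l=\nu_l$ for $l>j$. This instance has $\Delta=L^{2j+1}$. Divide by $\Delta^2$, and let $L\to\infty$ along a sequence on which $w$ converges. With $S_j=w_1+\dots+w_j$ for the limit, we obtain

$$w_j(1-x)^2+S_{j-1}x^2\ge2R\qquad\text{for all }j\ge2,\ x\in(0,1).$$

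Hence $w_jS_{j-1}/S_j\ge2R$. For $T_j=S_j/(2R)$, this says that $T_{j-1}>1$ and $T_j\ge T_{j-1}^2/(T_{j-1}-1)$.

The map $t\mapsto t^2/(t-1)$ is at least $4$ on $(1,\infty)$ and is increasing on $[2,\infty)$. By induction, $T_j\ge W_j$ for $j\ge2$. Since $T_k=1/(2R)$, the claim follows. ∎

### A.9 Proof of Corollary 3.2

Part (i) follows from Corollary 3.1 and Proposition 3.3(i), because $e_n(\mu)=e_n(\mu')$ for the algorithms considered.

For (ii), Proposition 3.3(ii) shows that the ratio lies between $2W_k\gamma_k^*$ and $1$. For $k=3$, we have $W_3=16/3$ and $\gamma_3^*=3/32$, so the ratio is $1$.

The recursion can be written as $W_j=W_{j-1}+1+1/(W_{j-1}-1)$. It gives $W_k\ge k+2$ for all $k$. It also gives $W_7=10.01\ldots$, so $W_k\ge k+3$ for $k\ge7$. There are three ranges.

- For $k\le6$, the ratio is at least $3(k+2)/(4(k+1))\ge6/7$.
- For $7\le k\le11$, it is at least $3(k+3)/(4(k+1))\ge7/8$.
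- For $k\ge11$, it is at least $(t^2+5)/(t+1)^2$, where $t=\sqrt{k-2}$.

The last expression tends to $1$ as $k\to\infty$. It is at least $5/6$, because $6(t^2+5)-5(t+1)^2=(t-5)^2\ge0$. ∎
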